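# Derivative-Free Posterior Sampling at a Forward-Model Cost Independent of the Prior and the Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Score-based generative models (SGMs) are increasingly used as priors in inverse problems whose forward model can be run but not differentiated. The existing guarantee for this setting, proved for the ZO-APMC algorithm, needs $O(d^7/\varepsilon^4)$ forward-model evaluations to reach relative Fisher information $\varepsilon$, with a constant that grows with the curvature of the prior. We show that $O(G^2K\varepsilon^{-1}\log(G^2/\varepsilon))$ evaluations suffice in expectation. Here $G$ is the Lipschitz constant of the log-likelihood and $K$ bounds the initial Kullback–Leibler divergence. The count involves neither the dimension nor any regularity constant of the prior. The likelihood need not be smooth, and the learned score may be inexact and discontinuous. Evaluation noise of variance $s^2$ multiplies the cost by $\widetilde O(1+s^2)$. We prove that the resulting rate $(1+s^2)G^2K/\varepsilon$ is optimal up to logarithms, even when the prior is known exactly. We also cover Gaussian measurement noise, whose log-likelihood is not globally Lipschitz.

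## 1 Introduction

A pre-trained SGM can serve as the prior for many inverse problems without retraining (Sun et al., 2024). In scientific applications it is often paired with a simulator or a closed-source system that offers no derivatives (Zheng et al., 2025). The simulator may be far more expensive than the network, so the relevant cost is the number of times it is run.

The manuscript *Provable Derivative-Free Inference with Score-Based Generative Priors*, cited below as [ZO], gave a convergence theory for this setting. Its algorithm, ZO-APMC, inserts a variance-reduced finite-difference gradient into annealed Langevin dynamics. Theorem 1 of [ZO] reaches relative Fisher information (FI) $\varepsilon$ with $O(d^7L_m^6/\varepsilon^4)$ evaluations. Sahin et al. (2026) obtain $O(d^7L_m^4/\varepsilon^4)$. The constant $L_m$ includes the Lipschitz constant of the prior score, which is very large for priors concentrated near low-dimensional sets.

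We ask whether the simulator has to pay for the dimension or for the prior at all, and show that it does not. Our sampler runs the prior dynamics for a time of about $1/G^2$ without consulting the simulator, and then accepts or rejects the whole move. Two difficulties arise. Over such a time the prior transition can be multimodal and far from Gaussian. Also, FI measures derivatives of the output density, which an accept/reject step does not directly control. We handle both by comparing each path with its time reversal. Our contributions are the following:

- We reduce the evaluation count to $O(G^2K\varepsilon^{-1}\log(G^2/\varepsilon))$ under weaker assumptions than [ZO]. Evaluations may carry noise of unknown law and finite variance (Theorem 1).
- We derive a total variation (TV) guarantee under a Poincaré inequality (Corollary 1). We also show that Lipschitz continuity is needed only for a truncation of the log-likelihood (Corollary 2).
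- We prove a lower bound that matches Theorem 1 in $G$, $K$, $\varepsilon$ and the noise variance, up to logarithms (Theorem 2).

## 2 Background

**Problem setting.** Measurements $y$ are noisy observations of $A(x)$, where $x\in\mathbb R^d$ and $A$ is a black box. With prior $p=e^{-V}$ and negative log-likelihood $f$, the posterior is

$$\pi(x)\propto e^{-f(x)}p(x),\tag{1}$$

which we assume is normalizable. One value of $f$ costs one run of $A$.

**Score-based priors.** An SGM approximates $\nabla\log p$, and we use no other access to the prior. This lets us approximate the prior Langevin diffusion

$$dX_t=-\nabla V(X_t)\,dt+\sqrt2\,dB_t,\tag{2}$$

which is reversible with respect to $p$.

**Prior-reversible proposals.** Proposing from the prior dynamics and accepting by a likelihood ratio goes back at least to Mosegaard & Tarantola (1995). It underlies the pCN algorithm (Cotter et al., 2013) and has been used with diffusion priors (Takao et al., 2026). Spectral gaps for such chains are known under structural conditions on the prior or its proposal kernel (Hairer et al., 2014; Vollmer, 2015; Kim & Rao, 2026). Our algorithm belongs to this family, but we assume no mixing property of the prior.

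**Zeroth-order sampling.** A Lipschitz tilt of a sufficiently narrow Gaussian can be sampled with a dimension-free number of function values (Gopi et al., 2022; Fan et al., 2023; Chen et al., 2026a), even exactly (Vence-Nogueira, 2026). These works identify the time scale $1/G^2$. They rely on a Gaussian or strongly log-concave reference law at that scale, which a general prior does not supply. Appendix A.1 gives a fuller comparison.

## 3 Method

We first describe the sampler, then a one-step descent inequality, and then the convergence results.

### 3.1 Proposed Method

**Assumption 1.** *The function $f$ is $G$-Lipschitz.*

**Assumption 2.** *The gradient $\nabla V$ is $L$-Lipschitz for some finite $L$.*

**Assumption 3.** *The score $S_k$ used at iteration $k$ is measurable and satisfies $\sup_x\|S_k(x)+\nabla V(x)\|\le\delta_k<\infty$.*

**Assumption 4.** *An evaluation at $x$ returns $f(x)$ plus independent noise. The noise law may be unknown, does not depend on $x$, and has mean zero and variance at most $s^2$.*

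**Remark 1.** The hypotheses of Theorem 1 in [ZO] imply these, with $G=L_{f_1}$, $L=L_p$ and $s=0$. Its annealed score $S_k=\alpha_k\mathcal S_\theta(\cdot,\sigma_k)$ satisfies Assumption 3 by its inequality (40). The average $\bar\delta^2=N^{-1}\sum_{k<N}\delta_k^2$ is then at most its error term $\bar\sigma^2+\bar\varepsilon_\sigma^2+\bar\alpha^2$. We do not need its assumption that $\nabla f$ is Lipschitz.

Fix a parameter $\lambda\ge440$ and set

$$h=\frac1{192\,G^2\lambda}.$$

The sampler has three components.

*Prior moves.* For $t\le h$, let $\mathrm{Prior}_k(x,t)$ be the value at time $t$ of the following Euler scheme, started from $x$ at $t_0=0$:

$$X_t=X_{t_j}+(t-t_j)S_k(X_{t_j})+\sqrt2(B_t-B_{t_j}),\qquad t_j\le t\le t_{j+1}:=t_j+\min\Big\{\gamma,\frac{\sqrt{\gamma d}}{\|S_k(X_{t_j})\|}\Big\}.\tag{3}$$

It uses no forward-model evaluations.

*Likelihood estimates.* If $s=0$, let $\tilde f(x)=f(x)$. Otherwise let $\tilde f(x)$ be the median of $2\lceil12\lambda\rceil+1$ averages, each of $\lceil256s^2\rceil$ evaluations. In both cases $\tilde f(x)=f(x)+z$, where the law $\mu$ of $z$ does not depend on $x$. The inequalities of Chebyshev and Hoeffding give

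$$\mu(|z|>1/8)\le e^{-3\lambda}.\tag{4}$$

*A bounded likelihood ratio.* Fix a smooth, odd, 8-periodic function $\omega$ with $|\omega|\le2$ and $\omega(u)=u$ on $[-1,1]$. Put $\beta=e^{-\omega}$ and $a=\min\{1,\beta\}$. Then

$$e^{-2}\le\beta\le e^2,\qquad a(u)=\beta(u)\,a(-u),\qquad \beta(u)=e^{-u}\ \text{ for }|u|\le1.\tag{5}$$

---

**Algorithm 1**

**Input:** initial law $\nu_{\rm in}$, iteration budget $N$, parameters $\lambda$ and $\gamma$.

1. Draw $x\sim\nu_{\rm in}$ and set $v\leftarrow\tilde f(x)$. Draw $n$ uniformly from $\{0,\dots,N-1\}$.
2. For $k=0,\dots,n-1$:
   - Set $x'\leftarrow\mathrm{Prior}_k(x,h)$ and $v'\leftarrow\tilde f(x')$.
   - With probability $a(v'-v)$, set $(x,v)\leftarrow(x',v')$.
3. Draw $t$ uniformly from $[0,h]$. Set $x'\leftarrow\mathrm{Prior}_n(x,t)$ and $v'\leftarrow\tilde f(x')$.
4. With probability $e^{-2}\beta(v'-v)$, **output** $x'$. Otherwise restart from step 1 with fresh randomness.

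---

Each trial uses at most $N+1$ estimates and succeeds with probability at least $e^{-4}$. Storing $v$ with the state is the pseudo-marginal device of Andrieu & Roberts (2009).

The acceptance probability in step 2 is bounded below, so the chain keeps moving where the prior drift is strong. The price is that detailed balance fails on moves with $|v'-v|>1$. We show that such moves are either very rare or paid for by a decrease in KL divergence.

### 3.2 Optimization View

For a weakly differentiable density $\nu$, let $\mathrm{FI}(\nu\|\pi)=\int\|\nabla\log(\nu/\pi)\|^2d\nu$. For any other law, set it to $+\infty$. FI is the squared norm of the Wasserstein gradient of $\mathrm{KL}(\cdot\|\pi)$, so small FI means approximate stationarity (Balasubramanian et al., 2022). Our main estimate is a descent lemma in this geometry, with a step $h$ determined by the likelihood alone.

Let $\nu_k$ be the law of $(x,z)=(x,v-f(x))$ after $k$ iterations of step 2. Define

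$$\bar z=z\,\mathbf 1\{|z|\le1/8\},\qquad \Pi(dx,dz)\propto\pi(dx)\,e^{-\bar z}\mu(dz),\qquad \eta_k=h(\delta_k^2+2L^2d\gamma).$$

Let $q_k$ be the law of the output of a trial, conditioned on $n=k$ and on success. Throughout, $C$ and $c$ denote positive universal constants.

**Proposition 1.** *Let Assumptions 1–4 hold and suppose $\mathrm{KL}(\nu_k\|\Pi)<\infty$. Then*

$$R_k:=\mathrm{KL}(\nu_k\|\Pi)-\mathrm{KL}(\nu_{k+1}\|\Pi)+2\eta_k+e^{-\lambda}$$

*is nonnegative, and $\mathrm{FI}(q_k\|\pi)\le CR_k/h$.*

The proof is in Appendix A.2.2.

### 3.3 General Convergence Results

**Theorem 1.** *Let Assumptions 1–4 hold and let $K\ge\max\{1,\mathrm{KL}(\nu_{\rm in}\|\pi)\}$. The output law of Algorithm 1 satisfies*

$$\mathrm{FI}(\nu_{\rm out}\|\pi)\le C\Big(\frac{G^2\lambda K}{N}+G^2\lambda e^{-\lambda}+L^2d\gamma+\bar\delta^2\Big).\tag{6}$$

*Furthermore, for $0<\varepsilon\le G^2$ choose*

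$$\lambda=440+2\log(G^2/\varepsilon),\qquad N=\lceil G^2K\lambda/\varepsilon\rceil,\qquad\gamma=\varepsilon/(L^2d).\tag{7}$$

*Then $\mathrm{FI}(\nu_{\rm out}\|\pi)\le C(\varepsilon+\bar\delta^2)$. The expected number of forward-model evaluations is*

$$O\Big(\frac{G^2K\lambda}{\varepsilon}\Big)\quad\text{if }s=0,\qquad\qquad O\Big(\frac{(1+s^2)G^2K\lambda^2}{\varepsilon}\Big)\quad\text{in general.}$$

The proof is in Appendix A.2.3. The dimension and the curvature of the prior enter only through $\gamma$, which has no effect on the evaluation budget. The schedule conditions in [ZO] make the score error tend to zero. One may therefore start at a noise level with $\delta_k^2\le\varepsilon$, and rescaling $\varepsilon$ by a constant gives $\mathrm{FI}\le\varepsilon$.

**Remark 2.** If $\|S_k\|\le B$, as in [ZO], one prior move makes at most $1+h/\gamma+hB/\sqrt{\gamma d}$ score calls. Under (7) the expected total is $O(N+KL^2d/\varepsilon^2+KLB/\varepsilon^{3/2})$. The exponents of $d$ and $1/\varepsilon$ thus improve for score calls too. The divergence $K$, which [ZO] absorbs into its constant $C_0$, can depend on $d$. If the chain starts from the prior and $f\ge0$, then $\mathrm{KL}(\nu_{\rm in}\|\pi)\le\mathbb E_pf$.

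**Assumption 5.** *The posterior satisfies $\mathrm{Var}_\pi(g)\le C_{\rm PI}\,\mathbb E_\pi\|\nabla g\|^2$ for all smooth compactly supported $g$.*

**Corollary 1.** *Let Assumptions 1–5 hold, with $\delta_k^2\le c\varepsilon/C_{\rm PI}\le G^2$ for all $k$. Then $\|\nu_{\rm out}-\pi\|_{\rm TV}^2\le\varepsilon$ is reached with $\widetilde O((1+s^2)G^2KC_{\rm PI}/\varepsilon)$ expected evaluations.*

Assumption 1 fails for a nonzero linear model with Gaussian measurement noise. The next result removes this restriction.

**Corollary 2.** *Let $f\ge0$ be locally Lipschitz and evaluated exactly. Let Assumptions 2 and 3 hold with $\delta_k^2\le\varepsilon$, and let*

$$E\ge\max\{1,\ \mathrm{KL}(\nu_{\rm in}\|p)+\mathbb E_{\nu_{\rm in}}f\}.$$

*If $\min\{f,9E\}$ is $G$-Lipschitz and $\varepsilon\le G^2$, then a sample whose law has FI at most $C\varepsilon$ relative to $\pi$ can be drawn with $O(G^2E\lambda/\varepsilon)$ expected evaluations, with $\lambda$ as in (7).*

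For $f=\|A(x)-y\|^2/(2\sigma_y^2)$ with $A$ an $L_A$-Lipschitz map, $\sqrt f$ is $L_A/(\sqrt2\sigma_y)$-Lipschitz. Hence one can take $G^2=18EL_A^2/\sigma_y^2$, and the cost is $\widetilde O(L_A^2E^2/(\sigma_y^2\varepsilon))$. Both corollaries are proved in Appendix A.2.4.

Finally, no bound that is uniform over priors and dimensions can improve on Theorem 1 by more than logarithms.

**Theorem 2.** *Let $s\ge0$, $K\ge C$ and $\Lambda:=\log(G^2/\varepsilon)\ge1$, and suppose $G^2/\varepsilon\ge C\Lambda^2\log K$. There exist a dimension $d$, a prior $p$ satisfying Assumption 2, and a finite family of $G$-Lipschitz functions $f$, each with $\mathrm{KL}(p\|\pi)\le K$, with the following property.*

*Consider any randomized adaptive algorithm that knows $p$ and observes $f(x)+\mathcal N(0,s^2)$ at points of its choice. If its output law has FI at most $\varepsilon$ for every member of the family, then on some member its expected number of evaluations is at least*

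$$c\Big(1+\frac{s^2}{\Lambda^2}\Big)\frac{G^2K}{\varepsilon\,\Lambda^2\log K}.$$

The proof is in Appendix A.2.5.

## 4 Conclusion

Over all priors and dimensions, reaching FI $\varepsilon$ costs $\widetilde\Theta((1+s^2)G^2K/\varepsilon)$ forward-model evaluations. The remaining difficulty of the prior can be paid for in score calls alone.

The results are theoretical, and we report no experiments. The constants are large and unoptimized, the evaluation noise must have the same law at every point, and the lower bound uses a very high dimension. We leave open the logarithmic gap and the case of state-dependent noise.

## A Appendix

### A.1 Comparison to Related Work

#### A.1.1 Black-Box Samplers

The closest results are those of [ZO] and Sahin et al. (2026). They use the same oracles and the same error measure, with exact evaluations and a smooth likelihood. Theorem 1 improves their complexity by using a different algorithm.

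Proximal samplers built on Gaussian tilting, such as that of Vence-Nogueira (2026), treat the potential as a whole. Applied to (1), they need values of $V$, and their step size depends on the Lipschitz constant of $f+V$. That constant is infinite even for a Gaussian prior. To our knowledge, no earlier FI guarantee has a polynomial evaluation count that is uniform over priors.

#### A.1.2 Gradient-Based Samplers

Suppose $\nabla\log\pi$ is $L_\pi$-Lipschitz. Averaged Langevin Monte Carlo uses $O(L_\pi^2dK/\varepsilon^2)$ gradients (Balasubramanian et al., 2022). Chewi & Wibisono (2026) reduce the problem to about $L_\pi K/\varepsilon$ log-concave subproblems, whose cost was lowered by Chen et al. (2026b). For TV accuracy under strong log-concavity or functional inequalities, subpolynomial dependence on $d$ is now known (OpenAI, 2026; Guo et al., 2026).

Emulating these methods by coordinate differences takes $d+1$ evaluations per gradient, and their counts grow with the curvature of the prior. For a very smooth posterior with $dL_\pi\ll G^2$ this route can still be cheaper. Theorem 2 concerns bounds that are uniform in $d$ and the prior.

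### A.2 Proofs

**Notation.** Fix an iteration $k$ and write $\nu=\nu_k$, $\nu'=\nu_{k+1}$ and $\eta=\eta_k$. We work on

$$\Omega=C([0,h];\mathbb R^d)\times\mathbb R^3,\qquad\text{with coordinates }(X,z_0,z_1,z_*).$$

The three scalars are the errors of the stored estimate, of the estimate in step 2, and of the estimate in step 3.

For a law $\varrho\ll p\otimes\mu$, let $\mathbb P_\varrho$ be the law under which $(X_0,z_0)\sim\varrho$, the path follows (2), and $z_1,z_*$ are independent draws from $\mu$. Its expectation is $\mathbb E_\varrho$. Plain $\mathbb P$ and $\mathbb E$ refer to the algorithm, that is, to $\varrho=\nu$ with (3) in place of (2).

The involution $\iota$ reverses the path and exchanges $z_0$ and $z_1$. We write $\widehat\psi=\psi\circ\iota$. By reversibility, $\mathbb P_*:=\mathbb P_{p\otimes\mu}$ is invariant under $\iota$. All laws on $\Omega$ used below are absolutely continuous with respect to $\mathbb P_*$, so identities that hold $\mathbb P_*$-almost surely apply to them.

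For a bounded continuous vector field $\zeta$, set

$$M_t[\zeta]=\int_0^t\zeta(X_r)\cdot\big(dX_r+\nabla V(X_r)\,dr\big),\qquad M[\zeta]=M_h[\zeta].$$

Under $\mathbb P_\varrho$ this equals $\sqrt2\int\zeta\cdot dB$. Therefore

$$\mathbb E_\varrho\exp\Big(\pm M[\zeta]-\int_0^h\|\zeta(X_t)\|^2dt\Big)=1.\tag{8}$$

This remains true if $\zeta$ also depends on $(X_0,z_0,z_*)$ and is uniformly bounded. Finally, define

$$\mathcal A\zeta=\zeta\cdot\nabla V-\operatorname{div}\zeta,\qquad \mathcal A_\pi\zeta=\mathcal A\zeta+\zeta\cdot\nabla f.$$

#### A.2.1 Lemmas

**Lemma 1.** *Scheme (3) takes finitely many steps almost surely, and $\mathrm{KL}(\mathbb P\|\mathbb P_\nu)\le\eta$. If $\mathrm{KL}(\nu\|\Pi)<\infty$, then $\mathbb E\|X_h-X_0\|<\infty$.*

*Proof.* We have $\|S_k(x)\|\le\delta_k+\|\nabla V(X_0)\|+L\|x-X_0\|$. Grönwall's inequality gives

$$\sup_t\|X_t-X_0\|\le e^{Lh}\Big(h\delta_k+h\|\nabla V(X_0)\|+\sqrt2\sup_{t\le h}\|B_t\|\Big).\tag{9}$$

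The step lengths are therefore bounded below along each path.

The event $\{t_j\le t<t_{j+1}\}$ is determined at time $t_j$. On it, the conditional mean of $\|X_t-X_{t_j}\|^2$ is at most $\gamma d+2\gamma d$. The Girsanov entropy bound then gives

$$\mathrm{KL}(\mathbb P\|\mathbb P_\nu)\le\tfrac h4\big(2\delta_k^2+6L^2d\gamma\big)\le\eta.$$

For every $w\in\mathbb R^d$,

$$1=\int\pi(x-w)\,dx\ge e^{-L\|w\|^2/2-G\|w\|}\int e^{w\cdot\nabla V}d\pi .$$

Thus $\|\nabla V\|$ has exponential moments under $\pi$, and so it is integrable under any law with finite divergence from $\Pi$. The last claim follows from (9). ∎

The next lemma is a form of the forward–backward martingale decomposition of Lyons & Zheng (1988).

**Lemma 2.** *The following hold $\mathbb P_*$-almost surely.*

*(a) If $\zeta$ is Lipschitz with compact support, then $M[\zeta]+\widehat{M[\zeta]}=2\int_0^h\mathcal A\zeta(X_t)\,dt$.*

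*(b) If $g$ is smooth and Lipschitz and $M^*=\sup_{t\le h}|M_t[\nabla g]|$, then $|g(X_t)-g(X_r)|\le M^*+\widehat{M^*}$ for all $r,t\in[0,h]$.*

*Proof.* (a) First let $\zeta$ be smooth. On a uniform partition, add the left Riemann sums for the path and for its reversal. The $dX$ terms give

$$-\sum_i\big(\zeta(X_{t_{i+1}})-\zeta(X_{t_i})\big)\cdot(X_{t_{i+1}}-X_{t_i})\ \longrightarrow\ -2\int_0^h\operatorname{div}\zeta(X_t)\,dt$$

in probability. The drift terms converge to $2\int\zeta\cdot\nabla V\,dt$.

For Lipschitz $\zeta$, mollify. The fields converge uniformly, and their divergences converge boundedly almost everywhere. Since $X_t$ has density $p$, both sides converge in $L^2(\mathbb P_*)$.

(b) For $r<t$, Itô's formula gives

$$g(X_t)-g(X_r)=M_t[\nabla g]-M_r[\nabla g]-\int_r^t\mathcal A\nabla g(X_u)\,du.$$

Apply the same formula to the reversed path on $[h-t,h-r]$ and subtract. The time integrals cancel, which leaves $2|g(X_t)-g(X_r)|\le2M^*+2\widehat{M^*}$. ∎

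**Lemma 3** (Guillin et al., 2009). *Under Assumption 5, every law $\varrho$ satisfies $\|\varrho-\pi\|_{\rm TV}^2\le4C_{\rm PI}\,\mathrm{FI}(\varrho\|\pi)$.*

#### A.2.2 Proof of Proposition 1

Extracting FI from the entropy of a time reversal follows the idea of Föllmer (1985). The comparison leading to (15) is the bounded-weight argument of Holley & Stroock (1987).

**Step 1: exceptional paths.** By mollification, choose a smooth $G$-Lipschitz function $g$ with $|g-f|\le1/8$. Let $M^*$ be as in Lemma 2(b), and define

$$H=4M^*\mathbf 1\{4M^*>1\}+\mathbf 1\{|z_1|>1/8\}+\mathbf 1\{|z_*|>1/8\},\qquad\mathcal B=\{H+\widehat H>0\}.$$

The event $\mathcal B$ is invariant under $\iota$, and $\mathbf 1_{\mathcal B}\le H+\widehat H$.

The martingale $M_t[\nabla g]$ has quadratic variation at most $2G^2h$. Hence

$$\mathbb P_\varrho(4M^*\ge u)\le2e^{-u^2/(64G^2h)}=2e^{-3\lambda u^2}.$$

Integrating this tail, the first term $H_1$ of $H$ satisfies $\mathbb E_\varrho e^{\lambda H_1}\le1+3e^{-2\lambda}$. By independence and (4), for every $\varrho$,

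$$\mathbb E_\varrho e^{\lambda H}\le(1+3e^{-2\lambda})(1+e^{-2\lambda})^2\le1+e^{-\lambda}.\tag{10}$$

Put

$$u_0=f(X_0)+z_0-z_*,\qquad u_1=\widehat{u_0}=f(X_h)+z_1-z_*,\qquad\Delta=u_1-u_0,$$

and let $\bar\Delta=f(X_h)+\bar z_1-f(X_0)-\bar z_0$. The difference $v'-v$ equals $\Delta$ in step 2 of the algorithm and $f(X_t)-u_0$ in step 3.

By Lemma 2(b), the oscillation of $f$ along the path is at most $1/4+M^*+\widehat{M^*}$. Outside $\mathcal B$ this is at most $3/4$, and all three errors have size at most $1/8$. Consequently,

$$\text{outside }\mathcal B:\qquad |\Delta|\le1,\qquad|f(X_t)-u_0|\le1,\qquad|f(X_t)-u_1|\le1\quad\text{for all }t.\tag{11}$$

In particular $\bar\Delta=\omega(\Delta)$ outside $\mathcal B$. On $\mathcal B$, the bound $M^*\le(1+H)/4$ gives $|\bar\Delta-\omega(\Delta)|\le3+(H+\widehat H)/4$. So in all cases

$$|\bar\Delta-\omega(\Delta)|\le4(H+\widehat H).\tag{12}$$

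**Step 2: entropy balance.** We define two probability laws on $\Omega\times\{0,1\}$.

- For $\mathbb F$, draw from $\mathbb P$ and append a bit $I$ that equals 1 with probability $a(\Delta)$.
- For $\mathbb G$, draw from $\mathbb P_{\nu'}$, append such a bit, and apply $\iota$ if $I=1$.

Let $Y=(X_0,z_0)$. Let $Y'=(X_h,z_1)$ if $I=1$, and $Y'=Y$ otherwise. Under $\mathbb F$ we have $Y\sim\nu$ and $Y'\sim\nu'$. Also $\nu'\ll\Pi$, because $\mathbb P\ll\mathbb P_*$.

On $\{I=1\}$, the two laws are $a(\Delta)\mathbb P$ and $a(-\Delta)\,\iota_\#\mathbb P_{\nu'}$. On $\{I=0\}$, they are $(1-a(\Delta))\mathbb P$ and $(1-a(\Delta))\mathbb P_{\nu'}$. The invariance of $\mathbb P_*$ and (5) give

$$\log\frac{d\mathbb F}{d\mathbb G}+\log\frac{d\nu'}{d\Pi}(Y')=\log\frac{d\nu}{d\Pi}(Y)+\log\frac{d\mathbb P}{d\mathbb P_\nu}+I\big(\bar\Delta-\omega(\Delta)\big).$$

The right side is $\mathbb F$-integrable by Lemma 1. Each term on the left has an integrable negative part, so both are integrable. With $D=\mathrm{KL}(\mathbb F\|\mathbb G)<\infty$, inequality (12) yields

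$$D\le\mathrm{KL}(\nu\|\Pi)-\mathrm{KL}(\nu'\|\Pi)+\eta+4\,\mathbb E[H+\widehat H].\tag{13}$$

For $x,y\ge0$ and real $\psi$, Young's inequality reads

$$x\psi\le\big(x\log(x/y)-x+y\big)+y(e^\psi-1).$$

The first bracket is nonnegative. When $x,y$ are probability densities, it integrates to their KL divergence. Applying this to $\mathbb P$ and $\mathbb P_\nu$ gives

$$\mathbb E\psi\le\eta+\mathbb E_\nu[e^\psi-1].\tag{14}$$

Next apply it, with $\widehat\psi$, to the densities of $\mathbb F$ and $\mathbb G$ on $\{I=1\}$. Divide by $a(-\Delta)\ge e^{-2}$ and integrate. This gives

$$\mathbb E\big[\beta(\Delta)\widehat\psi\,\big]\le e^2D+\mathbb E_{\nu'}[e^\psi-1].\tag{15}$$

Both inequalities hold whenever their right sides are finite.

Take $\psi=\lambda H$ in (14) and (15), and use (10):

$$\lambda\,\mathbb E[H+\widehat H]\le e^4D+\eta+(1+e^2)e^{-\lambda}.$$

Since $\lambda\ge8e^4$, substituting this in (13) gives

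$$D\le2\big(\mathrm{KL}(\nu\|\Pi)-\mathrm{KL}(\nu'\|\Pi)\big)+3\eta+e^{-\lambda}.$$

We conclude that

$$D+\eta+e^{-\lambda}\le2R_k,\qquad\lambda\,\mathbb P(\mathcal B)\le2e^4R_k.\tag{16}$$

In particular $R_k\ge0$.

**Step 3: testing the output law.** By steps 3 and 4 of the algorithm, $q_k$ is the normalization of the measure

$$q(\phi)=\frac1h\,\mathbb E\int_0^h\beta\big(f(X_t)-u_0\big)\phi(X_t)\,dt.$$

This measure has a Lebesgue density, and its mass lies in $[e^{-2},e^2]$. Fix a smooth compactly supported vector field $\xi$, and set

$$\Theta=\int_0^h\|\xi(X_t)\|^2dt,\qquad\zeta_u=\beta(f-u)\,\xi .$$

We will prove

$$h\,q(\mathcal A_\pi\xi)\le C(\mathbb E\Theta+R_k).\tag{17}$$

Almost everywhere,

$$\beta(f-u)\,\mathcal A_\pi\xi=\mathcal A\zeta_u+(\beta+\beta')(f-u)\,\nabla f\cdot\xi.$$

The bounded function $\beta+\beta'$ vanishes on $[-1,1]$. By (11), at $u=u_0$ the last term contributes only on $\mathcal B$. Since $G\int\|\xi\|dt\le\Theta+G^2h\le\Theta+1$, inequality (16) gives

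$$h\,q(\mathcal A_\pi\xi)\le\mathbb E\int_0^h\mathcal A\zeta_{u_0}(X_t)\,dt+C(\mathbb E\Theta+R_k).\tag{18}$$

We want to apply Lemma 2(a), but $u_0$ is not adapted to the reversed path. This is where the periodicity of $\beta$ is used. Its Fourier series gives

$$\beta(w-u)=\sum_{j\ge0}c_j(u)\varphi_j(w),\qquad|\varphi_j|\le1,\quad|\varphi_j'|\le j,\quad|c_j(u)|\le b_j,\quad\sum_j(1+j)b_j\le C,$$

where the $\varphi_j$ are the sines and cosines of period 8. Define, simultaneously for all $u$,

$$M_j=M[\varphi_j(f)\xi],\qquad \mathsf M(u)=\sum_jc_j(u)M_j,\qquad\widehat{\mathsf M}(u)=\sum_jc_j(u)\widehat M_j.$$

The left Riemann sums for $M_j$ converge in $L^2(\mathbb P_*)$ and are bounded there uniformly in $j$. By dominated convergence over $j$, the Riemann sums for $\zeta_u$ converge to $\mathsf M(u)$ in probability, uniformly in $u$. The same holds for the reversed path. This has two consequences.

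First, $\mathsf M(u_0)$ is the Itô integral of the adapted integrand $\zeta_{u_0}(X_t)$, and its reversal is $\widehat{\mathsf M}(u_1)$.

Second, outside $\mathcal B$, relations (5) and (11) give $\zeta_{u_0}(X_t)=\beta(\Delta)\zeta_{u_1}(X_t)$ for all $t$. The reversed Riemann sums obey the same relation, and so do their limits. Therefore

$$\big|\widehat{\mathsf M}(u_0)-\beta(\Delta)\widehat{\mathsf M}(u_1)\big|\le C\sum_jb_j|\widehat M_j|\mathbf 1_{\mathcal B}.$$

Applying Lemma 2(a) to each field $\varphi_j(f)\xi$ and summing, we obtain

$$2\int_0^h\mathcal A\zeta_{u_0}(X_t)\,dt=\mathsf M(u_0)+\widehat{\mathsf M}(u_0)\le \mathsf M(u_0)+\beta(\Delta)\widehat{\mathsf M}(u_1)+C\sum_jb_j|\widehat M_j|\mathbf 1_{\mathcal B}.\tag{19}$$

Since $\Theta$ is bounded, (8), (14) and (15) show that $\mathbb E|M_j|$ and $\mathbb E|\widehat M_j|$ are bounded uniformly in $j$. Thus every term in (19) is integrable.

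For the first two terms, take $\psi=\mathsf M(u_0)-\int\|\zeta_{u_0}(X_t)\|^2dt$. By (8), $\mathbb E_\nu e^\psi=\mathbb E_{\nu'}e^\psi=1$. Inequalities (14) and (15) give

$$\mathbb E\,\mathsf M(u_0)\le\eta+e^4\,\mathbb E\Theta,\qquad\mathbb E\big[\beta(\Delta)\widehat{\mathsf M}(u_1)\big]\le e^2D+e^6\,\mathbb E\Theta.$$

For the last term, take $\psi=(|M_j|-\Theta-\lambda)\mathbf 1_{\mathcal B}$. By (8), $\mathbb E_{\nu'}[e^\psi-1]\le2e^{-\lambda}$. Both $\Theta$ and $\mathcal B$ are invariant under $\iota$, so (15) gives

$$e^{-2}\,\mathbb E\big[|\widehat M_j|\mathbf 1_{\mathcal B}\big]\le e^2\big(\mathbb E\Theta+\lambda\,\mathbb P(\mathcal B)+D\big)+2e^{-\lambda}.$$

By (16), each of these three bounds is at most $C(\mathbb E\Theta+R_k)$. Together with (18) and (19), this proves (17).

**Step 4: duality.** We have $\mathbb E\Theta\le e^2h\,q(\|\xi\|^2)$. After normalization, (17) becomes

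$$\int\mathcal A_\pi\xi\,dq_k\le C\Big(\int\|\xi\|^2dq_k+\frac{R_k}h\Big).$$

Replacing $\xi$ by real multiples of itself and optimizing gives

$$\Big|\int\mathcal A_\pi\xi\,dq_k\Big|\le C\sqrt{R_k/h}\;\|\xi\|_{L^2(q_k)}.$$

By the Riesz representation theorem, there is a field $w$ with $\int\|w\|^2dq_k\le CR_k/h$ and $\int\mathcal A_\pi\xi\,dq_k=\int w\cdot\xi\,dq_k$ for all $\xi$. This says that $\nabla q_k=(w-\nabla V-\nabla f)\,q_k$ in the sense of distributions. The right side is locally integrable, so $q_k$ is weakly differentiable and $\nabla\log(q_k/\pi)=w$ holds $q_k$-almost everywhere. ∎

#### A.2.3 Proof of Theorem 1

Since $\nu_0=\nu_{\rm in}\otimes\mu$ and $|\bar z|\le1/8$, we have $\mathrm{KL}(\nu_0\|\Pi)\le K+1/4$. Proposition 1 applies to every $k$ by induction. Telescoping gives

$$\frac1N\sum_{k<N}R_k\le\frac{2K}N+2h(\bar\delta^2+2L^2d\gamma)+e^{-\lambda}.\tag{20}$$

Given $n=k$, a trial succeeds with probability between $e^{-4}$ and 1. Thus $\nu_{\rm out}$ is a mixture of the $q_k$ with weights at most $e^4/N$. Convexity of FI, Proposition 1 and (20) give (6).

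Under (7), $\lambda e^{-\lambda}\le e^{-\lambda/2}=e^{-220}\varepsilon/G^2$. The first three terms in (6) are therefore each at most $\varepsilon$.

The expected number of estimates is at most $e^4(N+1)$. Each costs one evaluation if $s=0$, and $O((1+s^2)\lambda)$ evaluations otherwise. ∎

#### A.2.4 Proofs of Corollaries 1 and 2

Corollary 1 follows from Theorem 1 at accuracy $c\varepsilon/C_{\rm PI}$ and Lemma 3.

For Corollary 2, put $f^\circ=\min\{f,9E\}$ and $\pi^\circ=e^{-f^\circ}p/Z$, so that $Z\le1$. For any law $\varrho$,

$$\Psi(\varrho):=\mathrm{KL}(\varrho\|p)+\mathbb E_\varrho f^\circ=\mathrm{KL}(\varrho\|\pi^\circ)-\log Z.$$

Hence $\mathrm{KL}(\nu_{\rm in}\|\pi^\circ)\le E$. Run Algorithm 1 on $f^\circ$ with $K=E$ and the parameters (7). Its output law $\nu^\circ$ satisfies $\mathrm{FI}(\nu^\circ\|\pi^\circ)\le C\varepsilon$.

We claim that $\nu^\circ(f=f^\circ)\ge e^{-4}/2$. Here $z=0$, $\eta_k\le3h\varepsilon$ and $N\le2G^2E\lambda/\varepsilon$. Since every $R_k$ is nonnegative,

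$$\mathbb E_{\nu_k}f^\circ\le\Psi(\nu_k)\le E+N(6h\varepsilon+e^{-\lambda})\le2E.$$

So step 3 starts from a point with $f^\circ\le8E$ with probability at least $3/4$.

By (16), $\mathbb P(\mathcal B)\le R_k/4$. By (20), the average of the $R_k$ is at most 1. Outside $\mathcal B$, the function $f^\circ$ changes by at most $3/4$ along the path. Thus the candidate in step 3 has $f^\circ<9E$, and so $f=f^\circ$, with probability at least $1/2$. Step 4 loses at most a factor $e^4$, which proves the claim.

Now accept a draw from $\nu^\circ$ with probability $e^{-(f-f^\circ)}$, and repeat on failure. The acceptance probability is at least $e^{-4}/2$. The accepted law $\nu^\star$ satisfies $\nu^\star\le2e^4\nu^\circ$, and $\nu^\star/\pi$ is a constant multiple of $\nu^\circ/\pi^\circ$. Hence

$$\mathrm{FI}(\nu^\star\|\pi)\le2e^4\,\mathrm{FI}(\nu^\circ\|\pi^\circ)\le C\varepsilon.\qquad∎$$

#### A.2.5 Proof of Theorem 2

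Chewi et al. (2023) obtain FI lower bounds by hiding one well among many locations. We nest about $K$ such searches in a tree, and use the prior to keep the posterior near that tree.

**Step 1: measures on a tree.** Let

$$J=2\lfloor K/2\rfloor,\qquad m=\Big\lfloor\frac{c_1G^2}{\varepsilon\Lambda^2\log K}\Big\rfloor,\qquad\kappa=\log(4m),$$

where $c_1$ is a small universal constant. The hypotheses ensure that $J$ is large, $m\ge100$ and $\kappa\le\Lambda$.

Let $T$ be the complete $m$-ary tree of depth $J$, with edges viewed as unit intervals. Let $\rho$ be the measure with density $(2m)^{-i}$ on each edge between depths $i-1$ and $i$. Its mass lies in $[1/2,1]$.

For a leaf $\theta\in[m]^J$, call the path from the root to $\theta$ the spine. Let $F_\theta(y)$ be the length of the overlap of the spine with the path from the root to $y$. This function is 1-Lipschitz on $T$. Put $\rho_\theta=e^{\kappa F_\theta}\rho$. Then:

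- On the $i$-th spine edge, the density of $\rho_\theta$ lies in $[2^i/(4m),\,2^i]$.
- The branches leaving the spine at depth $i<J$ have density $2^i(2m)^{-j}$ on their $j$-th level of edges. Their total mass lies in $[2^i/4,\,2^i]$.

It follows that

$$2^{J-3}\le\rho_\theta(T)\le3\cdot2^J,\qquad\rho_\theta(F_\theta\le J/2+1)\le2^{J/2+3}.\tag{21}$$

We claim that every Lipschitz function $g$ on $T$ with $g(\theta)=0$ satisfies

$$\int g^2d\rho_\theta\le Cm\int(g')^2d\rho_\theta.\tag{22}$$

On a branch, the mass below any point is at most twice the density at that point. Let $u$ be $g$ minus its value where the branch meets the spine. Integration by parts on the branch gives $\int u^2d\rho_\theta\le4\int|uu'|\,d\rho_\theta$, and hence $\int u^2d\rho_\theta\le16\int(g')^2d\rho_\theta$.

Let $w_i$ be the integral of $|g'|$ over the $i$-th spine edge. The spine and the values at the attachment points contribute at most

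$$C\sum_i2^i\Big(\sum_{j\ge i}w_j\Big)^2\le C\sum_i2^iw_i^2\le Cm\int(g')^2d\rho_\theta.$$

The first inequality is Young's convolution inequality with the kernel $2^{-j/2}$. This proves (22).

**Step 2: embedding.** We use the embedding of Bourgain (1986), with one extra coordinate. Let $r(y)$ be the depth of $y$, and let $\chi$ interpolate the square root linearly between nonnegative integers. Define $\Gamma:T\to\mathbb R^d$ by the coordinate $r(y)$ and one coordinate for each edge $e$. The latter equals $\chi(r(y)-r_e)$ if $y$ lies on or below $e$, and is zero otherwise. Here $r_e$ is the depth of the upper end of $e$. Along every edge,

$$\|\Gamma'\|^2\le1+\sum_{j<J}\big(\sqrt{j+1}-\sqrt j\big)^2\le C\log J.$$

We also have $\|\Gamma(y)-\Gamma(y')\|\ge d_T(y,y')/3$. If one point is an ancestor of the other, this follows from the depth coordinate. Otherwise, let $l,l'$ be their distances to their last common vertex. The two descending paths use disjoint coordinates, and $\sum_{0\le j<l}\chi(l-j)^2\ge l^2/4$. The squared distance is therefore at least $(l+l')^2/8$.

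A finite metric tree is hyperconvex. Hence any Lipschitz map into it, defined on a subset of a metric space, extends to the whole space with the same constant (Aronszajn & Panitchpakdi, 1956; Kirk, 1998). Extend $\Gamma^{-1}$ to a 3-Lipschitz map $\Phi:\mathbb R^d\to T$. This map does not depend on $\theta$. Define

$$f_\theta=-\kappa\,F_\theta\circ\Phi,\qquad p\propto\int\mathcal N(\Gamma(y),\tau^2I)\,\rho(dy).$$

Then $f_\theta$ is $3\kappa$-Lipschitz. The prior is a Gaussian mixture with bounded centers, so it satisfies Assumption 2.

The posterior $\pi$ is a mixture of the laws $\pi_y\propto e^{-f_\theta}\mathcal N(\Gamma(y),\tau^2I)$. Choose $\tau\le1/(3\kappa)$ so small that, for all $y$ and $\theta$:

- the normalizing constant of $\pi_y$ is within a factor 2 of $e^{\kappa F_\theta(y)}$;
- $\pi_y(\|x-\Gamma(y)\|>1/3)\le0.01$.

The unnormalized mixing measure is then within a factor 2 of $\rho_\theta$. By (21) and $f_\theta\le0$,

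$$\mathrm{KL}(p\|\pi)\le\log\mathbb E_pe^{-f_\theta}\le\log(12\cdot2^J)\le K,\qquad\pi(F_\theta\circ\Phi>J/2)\ge0.9.\tag{23}$$

**Step 3: small FI forces a deep output.** Each $\pi_y$ has Poincaré constant at most $4\tau^2$. To see this, apply the Gaussian Poincaré inequality to $(g-b)e^{-f_\theta/2}$, with the constant $b$ chosen to center it. This gives

$$\pi_y\big((g-b)^2\big)\le2\tau^2\pi_y(\|\nabla g\|^2)+\tfrac12\pi_y\big((g-b)^2\big).$$

Along an edge, the function $\bar g(y)=\pi_y(g)$ has derivative $\tau^{-2}\,\mathrm{Cov}_{\pi_y}(g(x),\Gamma'(y)\cdot x)$. Bounding both variances by the Poincaré inequality gives

$$(\bar g')^2\le16\|\Gamma'\|^2\,\pi_y(\|\nabla g\|^2).$$

The law of total variance and (22) now show that $\pi$ has Poincaré constant at most $Cm\log J$.

Dilate space by the factor $3\kappa/G$, and keep the same names for the dilated objects. Each $f_\theta$ becomes $G$-Lipschitz, (23) is unchanged, and

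$$C_{\rm PI}\le\frac{Cm\kappa^2\log J}{G^2}\le\frac1{400\,\varepsilon}$$

for small enough $c_1$. By Lemma 3, an output with FI at most $\varepsilon$ is within $0.1$ of $\pi$ in TV. For every $\theta$, it therefore satisfies

$$\Pr\big(F_\theta(\Phi(x_{\rm out}))>J/2\big)\ge0.8.\tag{24}$$

**Step 4: counting evaluations.** Draw $\theta$ uniformly and fix $1\le i\le J/2$. Call a query $x$ *relevant* if $F_\theta(\Phi(x))\ge i-1$, and an *$i$-miss* if equality holds. Relevance depends on $\theta$ only through its first $i-1$ letters. Stop the algorithm when it terminates or when it has made

$$n_*=\Big\lfloor\frac m{100}\max\{1,s^2/\kappa^2\}\Big\rfloor$$

relevant queries.

We compare the true experiment with a capped one, whose oracle uses $\min\{F_\theta,i-1\}$ in place of $F_\theta$. In the capped experiment, the transcript is independent of the letters $i,\dots,J$. For each relevant query, the excess $U=F_\theta(\Phi(x))-(i-1)$ therefore satisfies, conditionally on the transcript,

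$$\Pr(U>j)\le m^{-j-1}\quad(j=0,1,\dots),\qquad\mathbb EU^2\le2/m.$$

The two oracles agree on all other queries.

Consider the joint law of $\theta$ and the stopped transcript, including any output, in the two experiments. Coupling the noise shows that their TV distance is at most $n_*/m$. If $s>0$, the chain rule also bounds the KL divergence of the capped law relative to the true one by $n_*\kappa^2/(s^2m)$. Use the first bound when $s\le\kappa$, and the second with Pinsker's inequality when $s>\kappa$. In both cases the TV distance is at most $0.1$.

In the capped experiment, the stopped run outputs a point with $F_\theta\circ\Phi>i-1$ with probability at most $1/m$. By Markov's inequality, more than $n_*/2$ of its relevant queries fail to be $i$-misses with probability at most $2/m$. Combining these facts with (24), the true run makes at least $n_*/2$ queries that are $i$-misses with probability at least

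$$0.8-0.1-3/m>1/2.$$

A query is an $i$-miss for at most one $i$. Summing over $i\le J/2$, the expected number of evaluations, averaged over $\theta$, is at least $Jn_*/8$. Substituting the values of $J$ and $m$ and using $\kappa\le\Lambda$ completes the proof. ∎
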